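# A Sharp Threshold for Bounded Regret in Link Rate Selection When the Channel May Have Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a transmitter that chooses among $n\ge3$ rates $r_1<\dots<r_n$ and learns only whether each transmission succeeded. On i.i.d. channels, the Modified Thompson Sampling algorithm of Gupta, Eryilmaz and Srikant has logarithmic regret, and it has bounded regret if the success probability $\theta_n$ of the highest rate exceeds $q=r_{n-1}/r_n$. We determine how much of this can be kept by a policy that must also learn hidden Markov channels, with positive transition probabilities and any finite number of hidden states. Regret is measured against the best policy that knows the channel law. The answer is governed by the threshold $\theta_c=e^{-C_Z(q)}>q$, where $C_Z(q)$ is the capacity of the Z-channel with crossover probability $q$. On an i.i.d. channel with a unique optimal rate and $\theta_n<\theta_c$, bounded regret forces linear regret on some hidden Markov channel. Logarithmic regret there forces, for every $\epsilon>0$, regret $\Omega(T^{1-\epsilon})$ on some hidden Markov channel. Conversely, for any nondecreasing $f(T)=\omega(\log T)$, a single policy has regret at most $r_n$ on all i.i.d. channels with $\theta_n\ge\theta_c$, regret $O(f(T))$ on every other i.i.d. channel, and regret $O(T^{5/6})$ on every hidden Markov channel. This policy is not computationally efficient.**

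***Index Terms*—Link Rate Selection, Bounded Regret, Hidden Markov Channels, Lower Bounds.**

## I. Introduction

A transmitter that receives only ACK/NACK feedback ordinarily has to try inferior rates in order to learn that they are inferior. For i.i.d. channels, Gupta, Eryilmaz and Srikant [1] proposed Modified Thompson Sampling (MTS) and proved that its regret is $O(\log T)$. They also found a regime in which its regret is $O(1)$. If $r_n\theta_n>r_{n-1}$, the ACKs of the highest rate show by themselves that no other rate can compete, and exploration can stop.

That certificate relies on knowing that the channel is memoryless. One might hope to check this at no cost, by testing whether the ACKs already being received are i.i.d. However, a transmitter that stays at the highest rate sees *when* the channel fades and never *how deeply*. The depth of one fade may predict the timing of later fades, even when the timing alone is exactly i.i.d. Whether this information is worth the cost of reading it turns out to be a coding question. Its answer decides how far the guarantees of [1] extend beyond the i.i.d. model.

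Within the i.i.d. model, the logarithmic constant can be improved by exploiting the structure of the problem (see [2]–[4]), and bounded regret in structured bandits is studied in [5]. For restless channels, Ortner et al. [6] bound the regret against the optimal adaptive policy when the state of the chosen arm is observed. Grünewälder and Khaledi [7] show that the best fixed arm is nearly optimal under weak $\varphi$-mixing. Roy et al. [8] adapt between i.i.d. and two-state Markov rewards.

The closest lower bounds are those of Garivier and Moulines [9] for switching environments and of Hira et al. [10], who rule out logarithmic regret for rarely switching algorithms in Markovian bandits with hidden states. Our change of measure, which goes back to Lai and Robbins [11], is in the same spirit. Arguments that make another arm better cannot reach the regime $\theta_n>q$, however. There, the highest rate remains the best fixed rate on *every* channel that is consistent with its ACKs.

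We handle this regime with the information constraint of Gossner, Hernández and Neyman [12], letting the channel play the part of their informed agent. The entropy formula in Section III is an instance of their theory, as extended to imperfect observation by Larrousse, Lasaulce and Bloch [13]. We include a direct proof. To our knowledge, its connection to regret, the threshold, and the resulting dichotomy are new.

Throughout, $n\ge3$ and

$$
q=\frac{r_{n-1}}{r_n},\qquad \theta_c=\frac{1}{1+(1-q)\,q^{q/(1-q)}}. \tag{1}
$$

The number $\log(1/\theta_c)$ is the capacity, in nats, of the Z-channel with crossover probability $q$. A *Markov channel* will mean a hidden Markov channel with finitely many states and positive transition probabilities. Our contributions are the following:

- We find the supremum of the throughput over Markov channels on which the ACKs of the highest rate are i.i.d. with mean $\theta\in(0,1)$. It equals $r_n\theta$ if and only if $\theta\ge\theta_c$ (see Section III).
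- We give a policy with regret $O(T^{5/6})$ on every Markov channel and at most $r_n$ on i.i.d. channels with $\theta_n\ge\theta_c$. On the other i.i.d. channels, its regret is $O(f(T))$ for any prescribed nondecreasing $f=\omega(\log T)$ (see Sections IV and V).
- We prove a matching lower bound for every i.i.d. channel with a unique optimal rate and $\theta_n<\theta_c$. No policy with sublinear regret on all Markov channels has bounded regret there. No policy with regret $O(T^\alpha)$ on all Markov channels, for a fixed $\alpha<1$, has logarithmic regret there (see Section VI).
- We show that both channels used in [1] to illustrate bounded regret lie below the threshold (see Section VII).

## II. Model and Problem Statement

The rates are $0\le r_1<\dots<r_n$. We normalize $r_n=1$, so that $r_{n-1}=q\in(0,1)$. In slot $t$, the channel is in a state $h(t)\in\{1,\dots,n\}$. The transmitter picks an index $i(t)$, observes $X(t)=\mathbb I\{i(t)\le h(t)\}$, and earns $r_{i(t)}X(t)$. A policy picks $i(t)$ from the past feedback and a random seed that is independent of the channel. We write $Z(t)=\mathbb I\{h(t)=n\}$ for the ACK process of the highest rate.

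The i.i.d. channel $P_\theta$ of [1] has $\mathbb P(h(t)\ge i)=\theta_i$, where $1=\theta_1\ge\dots\ge\theta_n$.

**Definition 1.** *(**Markov channels**) A channel $Q$ is a Markov channel if $h(t)$ is a function of $S(t)$, where $S$ is a stationary Markov chain on a finite set and all its transition probabilities are positive.*

Every i.i.d. channel is a Markov channel. The transmitter does not see $S(t)$ and is given no bound on the number of its values.

**Definition 2.** *(**Throughput and regret**) Let $V_T(Q)$ be the largest expected reward of any policy over $T$ slots of a stationary channel $Q$. By stationarity, $V_T$ is superadditive, so $g(Q)=\lim_T V_T/T=\sup_T V_T/T$ exists. The regret of a policy $\pi$ is*

$$
R_T(\pi,Q)=Tg(Q)-\mathbb E\sum_{t=1}^T r_{i(t)}X(t).
$$

On $P_\theta$ we have $g=\max_i r_i\theta_i$, and this is the regret of [1]. Constants in $O(\cdot)$ may depend on the channel and the rates. We write $D(a,b)$ for the Bernoulli KL divergence, $H$ for entropy, and $H_b$ for binary entropy, all in nats.

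**Lemma 1.** *For each Markov channel $Q$ there is a constant $C$ such that, for all $T$:*

*(a) from any initial hidden state, every policy earns at most $V_T+C$ in expectation over $T$ slots;*

*(b) from any initial hidden state, the fixed rate $r_i$ earns at least $Tr_i\,\mathbb P(h(t)\ge i)-C$ in expectation, where the probability is the stationary one;*

*(c) $Tg(Q)-C\le V_T\le Tg(Q)$.*

*Proof.* The transition probabilities are positive. Hence, for some $\xi>0$, the chain can be generated so that in each slot, independently with probability $\xi$, it is *reset* to a fresh draw from its stationary law. From the first reset onward, the channel is stationary and independent of the past. The expected number of earlier slots is at most $1/\xi$. This gives (a) and (b) with $C=1/\xi$.

By (a), $V_{T+T'}\le V_T+V_{T'}+C$. Thus $V_T+C$ is subadditive and $g=\inf_T(V_T+C)/T$, which gives (c). ☐

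The resets also show that, after $j$ slots, the chain is within $(1-\xi)^j$ of stationarity in total variation.

## III. The Throughput That ACKs Can Hide

Fix $\theta\in(0,1)$, and suppose that $Z(t)$ is i.i.d. Bernoulli$(\theta)$. Always using the highest rate earns $\theta$ per slot. In this section we find how much more a transmitter that knows the channel law could earn.

**Definition 3.** *(**Admissible triples and $G(\theta)$**) A triple $(a,z,y)\in\{n-1,n\}\times\{0,1\}^2$ is admissible if $y\ge z$, with $y=z$ when $a=n$. Let*

$$
G(\theta)=\max\big\{\mathbb E[r_AY]\ :\ \mathbb P(Z=1)=\theta,\ \ H(Y,Z\mid A)\ge H(Z)\big\}, \tag{2}
$$

*where the maximum is over laws of admissible triples $(A,Z,Y)$.*

Taking $A\equiv n$ shows that $G(\theta)\ge\theta$.

### A. A converse

**Lemma 2.** *If $Z(t)$ is i.i.d. Bernoulli$(\theta)$, then $V_T\le TG(\theta)$ for all $T$.*

*Proof.* It suffices to consider a deterministic policy. Put $A(t)=\max\{i(t),n-1\}$. The triple $(A(t),Z(t),X(t))$ is admissible, and the reward is at most $r_{A(t)}X(t)$. Since $A(t)$ is a function of the past feedback, the chain rule gives

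$$
TH_b(\theta)\le H\big((X(t),Z(t))_{t\le T}\big)\le\sum_{t=1}^T H\big(X(t),Z(t)\mid A(t)\big).
$$

Conditional entropy is concave in the joint law. The average over $t$ of the laws of the triples is therefore feasible in (2). ☐

### B. A channel that signals its future

When $Z(t)=0$, the channel can be in state $1$ or in state $n-1$ without affecting the highest rate. The rate $r_{n-1}$ distinguishes these two states, because $n\ge3$. We use this freedom to steer the transmitter.

**Lemma 3.** *Let $v<G(\theta)$. For all large $M$, there are a deterministic $M$-slot policy $\sigma$ and a map $\Phi:\{0,1\}^M\to\{1,n-1,n\}^M$ with the following properties. First, $\Phi(z)_t=n$ if and only if $z_t=1$. Second, if $Z$ has i.i.d. Bernoulli$(\theta)$ entries, then $\sigma$ earns at least $Mv$ in expectation on the state sequence $\Phi(Z)$.*

*Proof.* The policy will use only the indices $n-1$ and $n$. Given $\sigma$ and $z$, call a feedback string $y$ *possible* if each triple $(\sigma(y_1,\dots,y_{t-1}),z_t,y_t)$ is admissible. A possible string can always be extended, by taking $y_t=z_t$. It is produced by the state sequence that equals $n$ where $z_t=1$, equals $n-1$ where $(z_t,y_t)=(0,1)$, and equals $1$ elsewhere. It therefore suffices to find $\sigma$ for which the best possible string has expected reward at least $Mv$.

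*Good blocks.* Fix a small $\eta>0$. The law with $A\equiv n-1$, and with $Y$ a fair bit when $Z=0$, satisfies the entropy constraint strictly. Mix it into an optimizer of (2). By concavity, we get a law with $H(Y,Z\mid A)>H(Z)$ and $\mathbb E[r_AY]>G(\theta)-\eta$.

Let $\rho(a)$ be its marginal on $A$, and let $\kappa(a,y\mid z)$ be its conditional law given $Z$. We use the same symbols for their $m$-fold products. For $z\in\{0,1\}^m$, let $\mathcal G(z)$ consist of the pairs $(a,y)$ of length $m$ such that

$$
\rho(a)\ge2\kappa(a,y\mid z)>0\quad\text{and}\quad\sum_{t=1}^m r_{a_t}y_t\ge m(G(\theta)-\eta).
$$

For a single triple,

$$
\mathbb E\log\frac{\rho(A)}{\kappa(A,Y\mid Z)}=H(Y,Z\mid A)-H(Z)>0.
$$

By the law of large numbers, we can fix $m$ so that $m$ independent triples satisfy $(A,Y)\in\mathcal G(Z)$ with probability at least $1-\eta/2$.

Call $z$ *typical* if $\kappa(\mathcal G(z)\mid z)\ge1/2$. By Markov's inequality, $Z$ is typical with probability at least $1-\eta$. For atypical $z$, redefine $\mathcal G(z)$ to contain all pairs that are coordinatewise admissible with $z$. In both cases,

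$$
\sum_{(a,y)\in\mathcal G(z)}\rho(a)\ge1. \tag{3}
$$

*A random policy.* Let $\sigma$ use the index $n-1$ in the first $\ell=\lceil\sqrt M\rceil$ slots. For every feedback string of length at least $\ell$, draw the next index independently from $\rho$. Divide the later slots into $B=\lfloor(M-\ell)/m\rfloor$ blocks of length $m$ and a remainder.

Condition on $Z$. Call a possible string of length $\ell+bm$ *alive* if, in each of its $b$ blocks, the indices and the feedback lie in the set $\mathcal G$ of that block. Let $N_b$ count these strings. Each zero among the first $\ell$ entries of $Z$ doubles $N_0$. Hence $N_0\ge M^4$, except for a set of $Z$ whose probability tends to zero.

Given the choices of $\sigma$ up to the end of block $b$, distinct alive strings have independent numbers of alive extensions. These numbers lie in $[0,2^m]$, and by (3) their means are at least one. If $N_b\ge M^4-bM^3$, apply Chebyshev's inequality to exactly that many strings. It gives $N_{b+1}\ge M^4-(b+1)M^3$, except with probability at most $4^mM^4/M^6$. Since $B<M$, a union bound shows that $N_B>0$ with probability $1-o(1)$.

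An alive string earns at least $m(G(\theta)-\eta)$ in every typical block. The expected reward of the best possible string is therefore at least

$$
Bm(1-\eta)(G(\theta)-\eta)-o(M)\ge M\big(G(\theta)-2\eta-o(1)\big).
$$

Some realization of $\sigma$ does at least this well. Taking $2\eta<G(\theta)-v$ completes the proof. ☐

We next turn a random finite state sequence into a Markov channel.

**Definition 4.** *(**Framed channels**) Let $d$ be a random variable with finite support, and let $\psi(d)\in\{1,\dots,n\}^L$. The channel $Q_\xi$ has hidden state $(j,d)$ and channel state $\psi(d)_j$. Initially, $j$ is uniform on $\{1,\dots,L\}$ and independent of $d$. In each slot, with probability $\xi$, the pair is redrawn from this initial law. Otherwise $j$ increases by one, except that $(L,d)$ moves to $(1,d')$ with a fresh copy $d'$ of $d$. The slots that share one draw of $d$ form a frame.*

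The channel $Q_\xi$ is stationary, and it is a Markov channel when $\xi>0$. Given the resets and the positions, distinct slots read distinct coordinates of independent copies of $\psi(d)$.

**Lemma 4.** *If some $L$-slot policy earns $Lv$ in expectation on $\psi(d)$, then $\liminf_{\xi\downarrow0}g(Q_\xi)\ge v$.*

*Proof.* On $Q_0$, the transmitter only needs to find the frame boundaries. For each of the $L$ offsets, it runs the policy on $K$ consecutive windows of length $L$. It then keeps the offset with the best average reward.

Given the initial position, the window rewards for one offset are identically distributed and 1-dependent. The correct offset has mean $Lv$. By the law of large numbers, for every $\eta>0$ we can choose $K$, and then $T$, so that $V_T(Q_0)\ge T(v-\eta)$.

The channels $Q_\xi$ and $Q_0$ can be coupled to agree for $T$ slots with probability at least $1-T\xi$. Hence $g(Q_\xi)\ge V_T(Q_\xi)/T\ge v-\eta-T\xi$. ☐

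### C. The threshold

It remains to decide when $G(\theta)>\theta$. Parametrize the laws in (2) by

$$
p=\mathbb P(A=n-1),\qquad b=\mathbb P(Y=1\mid A=n-1),\qquad c=\mathbb P(Z=1\mid A=n-1,\,Y=1).
$$

Put $\theta'=\mathbb P(Z=1\mid A=n)$, so that $pbc+(1-p)\theta'=\theta$. Direct substitution gives

$$
\mathbb E[r_AY]-\theta=pb(q-c),\qquad H(Y,Z\mid A)-H(Z)=p\,\Psi(b,c)-(1-p)D(\theta',\theta), \tag{4}
$$

where

$$
\Psi(b,c)=b\log\frac{e^{-D(c,\theta)}}{b}+(1-b)\log\frac{1-\theta}{1-b}.
$$

The maximum of $\Psi$ over $b$ is attained in $(0,1)$, and it equals $\log\big(e^{-D(c,\theta)}+1-\theta\big)$.

If $G(\theta)>\theta$, then (4) requires some $c<q$ with $\Psi\ge0$, and hence with $D(c,\theta)\le\log(1/\theta)$.

Conversely, suppose that some $c<q$ has $D(c,\theta)<\log(1/\theta)$. Choose $b$ with $\Psi>0$, and let $p\downarrow0$. Then $\theta'=\theta+O(p)$ and $D(\theta',\theta)=O(p^2)$. The law is feasible for small $p$, and so $G(\theta)>\theta$.

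Finally,

$$
D(q,\theta)-\log\frac1\theta=(1-q)\log\frac{\theta}{1-\theta}-H_b(q). \tag{5}
$$

This expression increases with $\theta$, vanishes at $\theta_c$, and is negative at $\theta=q$. In particular, $q<\theta_c$. There are three cases:

- If $\theta\ge\theta_c$, every $c<q$ has $D(c,\theta)>D(q,\theta)\ge\log(1/\theta)$, so $G(\theta)=\theta$.
- If $q\le\theta<\theta_c$, a value of $c$ slightly below $q$ gives $G(\theta)>\theta$.
- If $\theta<q$, the value $c=\theta$ gives $G(\theta)>\theta$.

Combining this with Lemma 2, and with Lemmas 3 and 4 for $d=Z$ and $\psi=\Phi$, we obtain:

**Theorem 1.** *Let $n\ge3$ and $\theta\in(0,1)$. The supremum of $g(Q)$ over Markov channels on which $Z(t)$ is i.i.d. Bernoulli$(\theta)$ equals $G(\theta)$. Moreover, $G(\theta)=\theta$ if and only if $\theta\ge\theta_c$.*

## IV. Algorithms

### A. Estimating the channel

A *letter* is a pair $e=(a,y)$ of a rate index and a feedback bit. For a word $w=(a_1,y_1)\cdots(a_s,y_s)$, let

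$$
F(w)=\mathbb P\big(\mathbb I\{a_t\le h(t)\}=y_t\text{ for all }t\le s\big),\qquad F(\emptyset)=1.
$$

We write $w\in\sigma$ if $w$ is one of the $2^s$ transcripts of a deterministic $s$-slot policy $\sigma$. Such a transcript occurs with probability $F(w)$, so $F$ determines the performance of every policy. Let $F_\theta(w)=\prod_t\theta_{a_t}^{y_t}(1-\theta_{a_t})^{1-y_t}$.

After $m$ slots of independent uniformly random rates, we estimate $F(w)$ by $\hat F(w)$, defined as $n^s$ times the fraction of length-$s$ windows that show $w$. After $m$ slots at the highest rate, we estimate the words that use only that rate by the fraction itself.

We use the following inequality of Paulin [14, Corollary 2.11 and Remark 2.12]. Suppose that a function of $m$ steps of a Markov chain changes by at most $c_j$ when step $j$ is changed. Then it deviates from its mean by at least $\eta$ with probability at most $2\exp\big(-2\eta^2/(9t_{\rm mix}\sum_jc_j^2)\big)$, where $t_{\rm mix}$ is the mixing time. For either estimate and $s\le m/2$, we may take $c_j=2sn^s/m$. Hence

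$$
\mathbb P\big(|\hat F(w)-F(w)|\ge\eta\big)\le2\exp\Big(-\frac{m\eta^2}{18\,t_{\rm mix}\,s^2n^{2s}}\Big). \tag{6}
$$

### B. A base policy

Algorithm 1 learns an arbitrary Markov channel. It uses the observable-operator method (see Hsu, Kakade and Zhang [15]), with a data-driven choice of basis in place of rank assumptions. Its purpose is to show that one exponent below $1$ suffices for all Markov channels. We have not optimized that exponent.

---

**Algorithm 1** Base policy for a horizon $T\ge16$

**set** $m=\lceil T^{5/6}\rceil$, $L=\lceil T^{1/6}\rceil$ and $s=\lceil\log\log T\rceil$.

1) Use random rates for $m$ slots, and compute $\hat F$ on words of length at most $2s+1$.
2) Consider pairs $(U,W)$ of sets of words of length at most $s$, with $1\le|U|=|W|\le s$. Keep those for which $\hat\Lambda=(\hat F(uv))_{u\in U,v\in W}$ has $|\det\hat\Lambda|\ge1/s$. Select one of largest size, breaking ties by a fixed enumeration of all pairs.
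3) Form the row vector $\hat\beta=(\hat F(v))_{v\in W}$, the matrices $\hat B_e=\hat\Lambda^{-1}(\hat F(uev))_{u\in U,v\in W}$, and the column vector $\hat\gamma=\hat\Lambda^{-1}(\hat F(u))_{u\in U}$. Put $\tilde F(e_1\cdots e_L)=\hat\beta\hat B_{e_1}\cdots\hat B_{e_L}\hat\gamma$.
4) Find the deterministic $L$-slot policy that maximizes $\sum_{w\in\sigma}\tilde F(w)\sum_tr_{a_t}y_t$. Run it repeatedly until slot $T$.

---

### C. Testing before learning

Let $f$ be nondecreasing with $f(T)/\log T\to\infty$, and let $\pi_0$ be any base policy. Put

$$
T_k=2^{2^k},\qquad \lambda_k=\min\Big\{2^k,\ \Big\lfloor\inf_{j\ge k}2^{-j}f(T_{j-1})\Big\rfloor\Big\},\qquad m_k=\lambda_k2^k .
$$

The sequence $\lambda_k$ is nondecreasing and tends to infinity. Choose integers $s_k\to\infty$ such that $1\le s_k\le k$ and $s_k^4n^{2s_k}=o(\lambda_k)$. The first epoch has an index $k_0$, fixed in Section V, such that $\lambda_k\ge1$ and $2m_k\le T_k$ for all $k\ge k_0$.

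---

**Algorithm 2** Test-first rate selection

**for each** epoch $k=k_0,k_0+1,\dots$, of length $T_k$:

1) (Test 1) Use the highest rate for $m_k$ slots. The test passes if, for some $\theta_n\in[\theta_c,1]$, we have $|\hat F(w)-F_\theta(w)|\le1/s_k$ for all highest-rate words of length at most $s_k$. If it passes, use the highest rate for the rest of the epoch.
2) (Test 2) Otherwise, use random rates for $m_k$ slots. The test passes if, for some $\theta\in[0,1]^n$, we have $|\hat F(w)-F_\theta(w)|\le1/s_k$ for all words of length at most $s_k$. If it passes, use an index maximizing $r_i\hat F((i,1))$ for the rest of the epoch.
3) If both tests fail, run a fresh copy of $\pi_0$ for the rest of the epoch.

**end for**

---

## V. Performance Analysis: An Upper Bound

We start with the base policy.

**Lemma 5.** *Algorithm 1, restarted with the horizons $2^4,2^5,\dots$, has regret $O(T^{5/6})$ on every Markov channel.*

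*Proof.* By Lemma 1, stopping a run early increases its regret by at most $C$. It therefore suffices to bound the regret of a complete run with large $T$.

*Representation.* We can write $F(e_1\cdots e_j)=\zeta M_{e_1}\cdots M_{e_j}\mathbf 1$, where $\zeta$ is the stationary law. Here $M_e$ is the transition matrix with the rows of the hidden states inconsistent with $e$ set to zero. The functions $F_u:v\mapsto F(uv)$ thus span a space $E$ of finite dimension.

Let $(U,W)$ be the first pair of size $\dim E$ in the enumeration for which $\Lambda=(F(uv))$ is invertible. The functions $F_u$, $u\in U$, form a basis of $E$. We identify each $\phi\in E$ with the row vector of its values on $W$.

Define $\beta$, $B_e$ and $\gamma$ as in step 3, with $F$ in place of $\hat F$. Then $\beta$ represents $F$, the vector $\phi B_e$ represents $v\mapsto\phi(ev)$, and $\phi\gamma=\phi(\emptyset)$. In particular, $\beta_w:=\beta B_{e_1}\cdots B_{e_j}$ represents $F_w$ for $w=e_1\cdots e_j$, and $F(w)=\beta_w\gamma$.

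*Estimation.* Put $\eta=T^{-1/3}$. By (6), all the estimates in step 1 are within $\eta$ of their true values, except with probability $\exp(-T^{1/6-o(1)})$. On this event, each determinant in step 2 is accurate to $s!\,s\,2^s\eta<1/s$. All singular pairs are therefore discarded, and for large $T$ the pair $(U,W)$ is selected. Consequently $\hat\beta$, $\hat B_e$ and $\hat\gamma$ have errors $O(\eta)$.

*Propagation of errors.* For $\phi\in E$, let

$$
\|\phi\|=\sup_\sigma\sum_{w\in\sigma}|\phi(w)|,
$$

where the supremum is over deterministic policies of all finite lengths. Since $\|F_u\|=F(u)$, this is finite, and it is a norm on $E$.

Every $\phi\in E$ satisfies $\phi(w)=\phi(w(a,0))+\phi(w(a,1))$, so extending a policy cannot decrease the sum. Any two policies can thus be extended to a common length and joined after a first slot with index $a$. This gives

$$
\|\phi B_{(a,0)}\|+\|\phi B_{(a,1)}\|\le\|\phi\|. \tag{7}
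$$

All norms on $E$ are equivalent. Hence there is a constant $C_1$, depending only on $Q$, such that

$$
\|\hat\beta-\beta\|\le C_1\eta,\qquad \|\phi(\hat B_e-B_e)\|\le C_1\eta\|\phi\|,\qquad |\phi(\hat\gamma-\gamma)|\le C_1\eta\|\phi\|.
$$

Fix an $L$-slot policy $\sigma$. Let $\varepsilon_j$ be the sum of $\|\hat\beta_w-\beta_w\|$ over its transcripts of length $j$, where $\hat\beta_w$ is formed from the estimates. The norms $\|\beta_w\|$ of these transcripts sum to one, so (7) gives

$$
\varepsilon_{j+1}\le\varepsilon_j+2C_1\eta(1+\varepsilon_j).
$$

Since $L\eta\to0$, we get $\varepsilon_L=O(L\eta)$. As $|\phi\gamma|\le\|\phi\|$, it follows that $\sum_{w\in\sigma}|\tilde F(w)-F(w)|=O(L\eta)$, uniformly in $\sigma$.

*Regret.* The value of each $L$-slot policy is thus estimated to within $O(L^2\eta)=O(1)$. By Lemma 1(c), the policy chosen in step 4 has stationary value at least $Lg(Q)-O(1)$.

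Given the data of step 1, the $j$th repetition starts within $(1-\xi)^{(j-1)L}$ of stationarity. These discrepancies cost $O(L)$ in total. The regret is therefore at most $m+O(T/L)+O(L)+o(1)=O(T^{5/6})$. ☐

We now analyze Algorithm 2, assuming that $\pi_0$ has regret $O(T^\alpha)$ on every Markov channel for some $\alpha\in(0,1)$.

Let $E_k$ be the event that all the estimates of both tests in epoch $k$ are accurate to $1/s_k$. To define it, we draw the random rates of Test 2 whether or not that test is reached. By (6),

$$
\mathbb P(\overline{E_k})\le4(2n)^{s_k+1}\exp\Big(-\frac{\lambda_k2^k}{18\,t_{\rm mix}\,s_k^4n^{2s_k}}\Big)\le T_k^{-2} \tag{8}
$$

for all large $k$.

On $E_k$, a test passes if $F$ has the form being tested. If $F$ does not have that form, the test fails on $E_k$ for all large $k$. Indeed, otherwise there would be parameters that fit $F$ to within $2/s_k$ for infinitely many $k$, and any limit point of them would fit $F$ exactly.

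If epoch $k>k_0$ has begun by slot $T$, then $T>T_{k-1}$. The number of test slots up to $T$ is then at most

$$
2\sum_{j\le k}m_j\le4m_k=O\big(\min\{f(T),\log^2T\}\big). \tag{9}
$$

We split the analysis into three cases.

**Case 1:** *$Z(t)$ is i.i.d. Bernoulli$(\theta_n)$ with $\theta_n\ge\theta_c$.*

Here $g(Q)=\theta_n$, by Theorem 1 or trivially if $\theta_n=1$. Test 1 sees only the i.i.d. sequence $Z$, so the bound (8) applies to its failure probability with $t_{\rm mix}=1$. We can therefore fix $k_0$, independently of the channel, so that Test 1 fails with probability at most $T_k^{-2}$ for every $k\ge k_0$. An epoch in which it passes uses only the highest rate. Comparing with the policy that always uses that rate gives $R_T\le\sum_kT_k\cdot T_k^{-2}\le1$.

**Case 2:** *Case 1 does not hold, and $F=F_\theta$ for some $\theta$.*

Every policy then behaves as it does on $P_\theta$. For large $k$, on $E_k$, Test 1 fails, Test 2 passes, and an optimal rate is selected. By (8) and (9), $R_T=O(\min\{f(T),\log^2T\})$.

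**Case 3:** *Neither of the preceding cases holds.*

For large $k$, both tests fail on $E_k$. Compare with the policy that always runs $\pi_0$ after the first $2m_k$ slots of the epoch, which faces a stationary channel there. The regret in epoch $k$, up to slot $T$, is at most

$$
2m_k+O\big(\min\{T_k,T\}^\alpha\big)+T_k\,\mathbb P(\overline{E_k}).
$$

Summing over the epochs gives $R_T=O(T^\alpha)$.

The three cases and Lemma 5 yield the following theorem.

**Theorem 2.** *Let $n\ge3$, and let $f$ be nondecreasing with $f(T)/\log T\to\infty$. With the base policy of Lemma 5, Algorithm 2 satisfies:*

*(i) $R_T\le1$ for all $T$, on every Markov channel on which $Z(t)$ is i.i.d. with mean at least $\theta_c$, and in particular on every $P_\theta$ with $\theta_n\ge\theta_c$;*

*(ii) $R_T=O(f(T))$ on every i.i.d. channel;*

*(iii) $R_T=O(T^{5/6})$ on every Markov channel.*

*If another base policy has regret $O(T^\alpha)$ on every Markov channel, with $\alpha\in(0,1)$, then using it gives the same conclusions with $\alpha$ in place of $5/6$.*

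## VI. Performance Analysis: A Lower Bound

Fix an i.i.d. channel $P_\theta$ with a unique optimal index $i^*$ and with $\theta_n<\theta_c$. Put

$$
\mu=r_{i^*}\theta_{i^*}>0,\qquad \Delta=\min_{i\ne i^*}(\mu-r_i\theta_i)>0.
$$

Given $\epsilon>0$, choose $\delta\in(0,1)$ such that $\delta\le\epsilon$ and $-2\log(1-\delta)\le\epsilon\Delta$. We will build a channel that differs from $P_\theta$ only in a fraction $\delta$ of its frames, and only in ways that the optimal rate cannot see.

**Definition 5.** *(**Marked frames**) A frame has a header of $\ell$ slots and a body of $M$ slots, so that $L=\ell+M$. Its content is $d=(\omega,\chi)$, where $\omega$ consists of $L$ independent states of $P_\theta$ and the mark $\chi$ is an independent Bernoulli$(\delta)$ variable. We set $\psi(\omega,0)=\omega$ and $\psi(\omega,1)=\omega'$, with $\omega'$ specified below.*

**Case 1:** *$i^*<n$.*

Let $\omega'_j=n$ if $\omega_j\ge i^*$, and let $\omega'_j=\omega_j$ otherwise. In a marked frame, the highest rate succeeds with probability $\theta_{i^*}>\theta_n$. It earns $\theta_{i^*}>\mu$ per slot.

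**Case 2:** *$i^*=n$.*

Now $\mu=\theta_n\in(0,\theta_c)$, so $G(\theta_n)>\mu$ by Theorem 1. In the body, let $\omega'=\Phi(z)$, where $z_j=\mathbb I\{\omega_j=n\}$ and $\Phi$ comes from Lemma 3 for some $v\in(\mu,G(\theta_n))$.

In the header, keep every state that equals $n$. Replace the others by $n-1$ if $\theta_{n-1}<1$, and by $1$ if $\theta_{n-1}=1$. In a marked header, the rate $r_{n-1}$ then succeeds with probability $1$ or $\theta_n$, respectively. This probability differs from $\theta_{n-1}$.

In both cases, the construction has three properties:

1) $\mathbb I\{\omega'_j\ge i^*\}=\mathbb I\{\omega_j\ge i^*\}$ for all $j$.
2) Some rate has i.i.d. ACKs in the header whose mean depends on the mark.
3) There is $\Gamma_0>0$ such that, for all large $M$, some policy earns at least $M(\mu+\Gamma_0)$ in expectation on a marked body.

By property 2, we can fix $\ell$ so that the header reveals the mark with error probability at most $\delta\Gamma_0/2$. Consider the $L$-slot policy that tests the header, and then uses the policy of property 3 or the rate $r_{i^*}$ according to the outcome. Its expected reward is at least

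$$
M(\mu+\delta\Gamma_0)-M\delta\Gamma_0/2,
$$

which exceeds $L\mu$ for large $M$. By Lemma 4, we can fix $\xi>0$ so that $Q=Q_\xi$ satisfies

$$
\Gamma:=g(Q)-\mu>0.
$$

Now fix any policy $\pi$ and any horizon $T$. Let $N$ be the number of slots up to $T$ in which $\pi$ uses an index other than $i^*$.

**Lemma 6.** *For $k=2\,\mathbb E_{P_\theta}[N]$, we have $\mathbb P_Q(N\le k)\ge\frac12(1-\delta)^k$.*

*Proof.* Let $h^0(t)$ be the state that $Q$ would have if all marks were zero. The process $h^0$ has law $P_\theta$ and is independent of the marks. Run $\pi$ on $h^0$ and on $h$ with the same seed, and let $N^0$ be the count in the first run. By Markov's inequality, $\mathbb P(N^0\le k)\ge1/2$.

Condition on everything except the marks. This determines the first run. Its slots with an index other than $i^*$ meet at most $N^0$ frames, and all of these are unmarked with probability at least $(1-\delta)^{N^0}$. On that event, property 1 and induction on $t$ show that the two runs coincide. ☐

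It remains to show that the policy cannot make up on other sample paths for what it loses when $N\le k$. On $Q$, let

$$
J(t)=r_{i(t)}X(t)-r_{i^*}\mathbb I\{h(t)\ge i^*\}.
$$

By property 1, the second term has mean $\mu$. Hence

$$
R_T(\pi,Q)=T\Gamma-\mathbb E\sum_{t\le T}J(t).
$$

Let $\tau$ be the first slot at which the number of uses of indices other than $i^*$ exceeds $k$. The sum of $J(t)$ up to $\min\{\tau,T\}$ is at most $k+1$.

On $\{\tau\le T\}$, condition on the seed and on the hidden states up to $\tau$. By Lemma 1, the remaining sum has conditional expectation at most $T\Gamma+2C$. Since $\{\tau>T\}=\{N\le k\}$, we conclude that

$$
R_T(\pi,Q)\ge T\Gamma\,\mathbb P_Q(N\le k)-k-1-2C. \tag{10}
$$

Finally, $k\le2R_T(\pi,P_\theta)/\Delta$. Lemma 6, inequality (10) and the choice of $\delta$ give the following theorem.

**Theorem 3.** *Let $n\ge3$, and let $P_\theta$ have a unique optimal rate and $\theta_n<\theta_c$. For every $\epsilon>0$, there are a Markov channel $Q$ and constants $c_1,c_2>0$ such that, for every policy $\pi$ and every $T$,*

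$$
R_T(\pi,Q)\ \ge\ c_1T\,e^{-\epsilon R_T(\pi,P_\theta)}-c_2\big(1+R_T(\pi,P_\theta)\big).
$$

*The channels $Q$ and $P_\theta$ can be coupled so that the ACKs of the optimal rate of $P_\theta$ always agree, and the states differ in each slot with probability at most $\epsilon$.*

### A. Discussion

If $R_T(\pi,P_\theta)$ is bounded, Theorem 3 gives linear regret on $Q$. If $R_T(\pi,P_\theta)\le K\log T$ along a sequence of horizons, it gives regret at least $c_1T^{1-\epsilon K}-O(\log T)$ along that sequence, and $\epsilon$ is arbitrary. Together with Theorem 2, this yields a dichotomy.

**Corollary 1.** *Let $n\ge3$, and let $P_\theta$ have a unique optimal rate.*

*(a) There is a policy with regret $o(T)$ on every Markov channel and bounded regret on $P_\theta$ if and only if $\theta_n\ge\theta_c$.*

*(b) Let $\theta_n<\theta_c$ and $\alpha<1$. Every policy with regret $O(T^\alpha)$ on every Markov channel has $R_T(\pi,P_\theta)/\log T\to\infty$. For $\alpha\ge5/6$, every nondecreasing rate $f=\omega(\log T)$ is attainable as an upper bound.*

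Thus, when one polynomial guarantee is required on all Markov channels, the logarithmic regime of [1] disappears. The bounded regime shrinks from $\theta_n>q$ to $\theta_n\ge\theta_c$. The lower bound applies to MTS and to every refinement of it that keeps logarithmic regret.

## VII. Numerical Examples

The following values are calculated directly from the formulas above.

1) For $q=1/2$, the threshold is $\theta_c=4/5$. For rates of 48 and 54 Mb/s, we have $q\approx0.889$ and $\theta_c\approx0.958$. As $q\to1$, the ratio $(1-\theta_c)/(1-q)$ tends to $1/e$. For closely spaced rates, the loss probability compatible with bounded regret therefore shrinks by a factor of about $e$.

2) The first experiment of [1] uses the rates $(1,2,3)$, with $\theta_3=0.8$ and with $\theta_3=0.7$. Here $q=2/3$ and $\theta_c=27/31\approx0.871$, so both channels lie between $q$ and $\theta_c$. The values $p=0.4$, $b=8/9$, $c=1/2$ are feasible in (4) for $\theta=0.7$, and they give $G(0.7)>0.759$. A channel with the same highest-rate ACK law can thus support over 8% more throughput.

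3) A short code already shows the effect for the rates $(1,2,3)$ and $\theta_3=0.7$. Take frames of six slots, with state $3$ when $Z=1$ and state $2$ when $Z=0$. There is one exception: the first slot has state $1$ if it has $Z=0$ and at least three of the next five slots also have $Z=0$.

   The transmitter uses rate $2$ in the first slot. For the rest of the frame, it stays at rate $2$ after a NACK and uses rate $3$ after an ACK. Its expected gain per frame over always using rate $3$ is

$$
-0.1+0.3\sum_{j=3}^5\binom5j(0.3)^j(0.7)^{5-j}(3j-7)=0.027737>0 .
$$

## VIII. Conclusion

We determined which of the i.i.d. regret guarantees for link rate selection are compatible with learning hidden Markov channels. For $n\ge3$ rates and an i.i.d. channel with a unique optimal rate, bounded regret survives exactly when $\theta_n\ge e^{-C_Z(r_{n-1}/r_n)}$. Below this threshold, logarithmic regret rules out every common polynomial guarantee $O(T^\alpha)$, $\alpha<1$, on Markov channels, while any faster growth than $\log T$ is compatible with one.

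Our lower bound uses channels with many hidden states. The threshold under a known bound on their number remains open. So do the best exponent in Theorem 2(iii), a computationally efficient version of Algorithm 2, and the multiple-user extension proposed in [1].
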